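# Fire or Freeze: Eliminating Ground Hints from Convertibility Proofs of Terminating Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convertibility checker is too slow on t ≈ v, its user can supply a *hint*: a term u such that t ≈ u and u ≈ v are both easy. We ask how much hints can help. In the proof system of Courant and Leroy's concurrent checker, one hint can replace a proof of tower size by two proofs of linear size.

We then show that in orthogonal first-order rewrite systems, hints between strongly normalizing terms can be eliminated at no cost. If two such terms are related by any conversion involving m distinct redexes, they reach a common reduct by contracting at most m distinct redexes. The reductions are produced by a memoizing call-by-value evaluator that may leave a redex frozen. This yields a checker that is singly exponential in m for a fixed system, apart from a factor depending on the input size.

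Through lambda-lifting, the checker decides βδ-convertibility of strongly normalizing lambda-terms. Its guarantee covers every chain of Courant–Leroy proofs that use weak reduction steps and do not compare distinct abstractions inside the arguments of a folded constant. Without strong normalization, or with unrestricted steps under binders, hints can save an exponential.

## 1 Introduction

Convertibility is an equivalence relation, but a convertibility checker does not treat it as one. It reduces the two terms it is given and compares the results. It never invents a third term through which to pass. Users of proof assistants do so all the time: each tactic that replaces a goal by a convertible one contributes a link to a chain t₀ ≈ t₁ ≈ ⋯ ≈ t_q. If the intermediate terms are dropped, the kernel must rediscover t₀ ≈ t_q alone.

Courant and Leroy [2026] gave a checker with a rare kind of guarantee: its running time is bounded by an exponential in the size of the smallest proof of (non-)convertibility. Their proofs have no transitivity rule. This raises two questions. *How much shorter can a proof become when intermediate terms are allowed? Is there a checker that only reduces its inputs, yet is competitive with proofs that use such terms?*

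For their proof system, the answer to the first question is a tower of exponentials. This paper answers the second question positively for strongly normalizing terms and *ground* conversions. These are conversions whose steps are closed instances of the rules of an orthogonal first-order system. The setting includes definitions by non-overlapping pattern matching, and weak β-reduction.

The main result is a Church–Rosser theorem with no overhead. Define the cost of a conversion as the number of distinct redexes it contracts or expands. Then, between strongly normalizing terms, some cheapest conversion is a *valley*: both terms only reduce. The intermediate terms of the original conversion may be arbitrarily large, and need not terminate. Measured in steps, the overhead of turning a conversion into a valley is exponential in the worst case. It vanishes when repeated redexes are counted once.

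The valley has a simple form. Both terms are evaluated by value, with a shared memo table, and each redex encountered is either *fired* or *frozen* once and for all. A proof is therefore a string of bits, which a checker can search for.

Section 2 gives examples. Section 3 defines conversions and their cost. Section 4, the core of the paper, describes the evaluator and proves the main theorem. Section 5 derives the checker and analyzes its performance. Section 6 treats lambda-terms, and section 7 shows why the restrictions are needed. Related work is discussed in section 8 and further work in section 9.

## 2 Intuitions on hints

Terms of the source calculus are lambda-terms with defined constants. They reduce by β and by δ, the unfolding of a constant. Courant and Leroy [2026, Fig. 4] derive t ≈ u with the following rules.

- RED: perform one reduction step on either side.
- LAM: compare the bodies of two abstractions.
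- VAR: compare x t₁ ⋯ t_k and x u₁ ⋯ u_k argument by argument.
- CONST: do the same for two applications of one defined constant, leaving it folded.

The size of a derivation is its number of rule instances. Let tow(1) = 2 and tow(k+1) = 2^tow(k).

**Proposition 1.** *For every k there are simply typable terms t, u, v and definitions, of total size O(k), such that t ≈ u and u ≈ v have derivations of size O(k), while every derivation of t ≈ v has a branch of length at least tow(k).*

*Proof.* Let 2̄ = λg z. g (g z). Define d_i := 2̄ for 1 ≤ i ≤ k, and c := λh₁ ⋯ h_k g a. h₁ ⋯ h_k g a. With g and a free, put

  t = d₁ ⋯ d_k g a,  u = c d₁ ⋯ d_k g a,  v = c 2̄ ⋯ 2̄ g a.

As usual, each copy of 2̄ receives its own type. The common normal form applies g to a tow(k) times.

To derive t ≈ u, unfold c, perform k+2 β-steps, and conclude with CONST. To derive u ≈ v, start with CONST. Each premise d_i ≈ 2̄ then has a derivation of constant size.

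No reduct of t contains c, and no reduct of v contains any d_i. So a derivation of t ≈ v never uses CONST. By induction, a derivation without CONST exhibits a common normal form of its two terms, and has a branch with one VAR for each level of nesting in that normal form. ∎

Without types, derivability is not even transitive. Take c := λg. g g and d := λy. y y. Then d d ≈ c d and c d ≈ c (λy. y y) are derivable. A derivation of d d ≈ c (λy. y y) could not use CONST, and these terms have no normal form.

In Proposition 1, t and v do have a common reduct within 2k+3 steps. The derivations miss it because they cannot stop at a β-redex. So we should let the checker stop at any redex.

That is not enough. Consider the rules

  A₀(y) → y,  A_{i+1}(y) → P(A_i(y), A_i(y)),  D(y) → P(y, y),

together with a copy of the A-rules for symbols B_i. The term A_k(a) converts to B_k(a) in 4k+2 steps, by repeating

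  A_{i+1}(a) → P(A_i(a), A_i(a)) ← D(A_i(a)) ≈ D(B_i(a)) → P(B_i(a), B_i(a)) ← B_{i+1}(a).

Their only common reduct is a complete binary tree, which takes at least 2^k steps to reach. Call by need does not help, since no argument contains a redex. However, those steps contract only 2k+2 different redexes. So we should also memoize.

The surprise is that nothing more is required. One might fear the following situation. A conversion uses a hint to rewrite several terms F(e₁), …, F(e_r) into one term F(e), and then evaluates F(e) once. A checker that never sees e seems forced to evaluate F separately r times, and this duplication could compound. It does not, provided the arguments are evaluated first, and exactly as far as the conversion allows. All the e_i then become the same term, and the memo table does the rest.

## 3 Conversions and their cost

We consider first-order terms over a possibly infinite signature. Terms are closed, except in rules. A rule l → r has a left-hand side that is not a variable and contains every variable of r. We assume throughout that the system is *orthogonal*:

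- no variable is repeated in a left-hand side;
- a non-variable subterm of a left-hand side never unifies with a renamed left-hand side, except for a rule with itself at the root.

A *redex* is a term lσ. It determines its rule, its *arguments* σ(y) and its contractum rσ. Any redex strictly inside lσ lies within an argument. A term is *strongly normalizing* if it has no infinite reduction.

Let E be a set of redexes. We write s →_E s′ if s′ results from contracting one occurrence of a member of E. We write ≡_E for the equivalence generated by →_E, which is a congruence. A term is *E-normal* if none of its subterms is in E.

We say that t and u have a *conversion of cost m* if t ≡_E u for some E with |E| ≤ m. They have a *valley of cost m* if t →_E^∗ w ←_E^∗ u for some such E and some w. A conversion with m steps has cost m, and costs add when conversions are concatenated.

The relation →_E need not be confluent, because a step inside a member of E may produce a redex outside E. We repair this by closing E under changes of arguments:

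  Ē = { lσ′ : lσ ∈ E and σ′(y) ≡_E σ(y) for every variable y of l }.

**Lemma 2.** *The relations ≡_Ē and ≡_E coincide, and →_Ē is confluent.*

*Proof.* We have E ⊆ Ē. If lσ′ ∈ Ē arises from lσ ∈ E, then lσ′ ≡_E lσ →_E rσ ≡_E rσ′. This proves the first claim.

For the second we use the classical parallel moves argument [Rosen 1973; Huet 1980]. Write s ⇉ s′ for the contraction of any number of pairwise disjoint occurrences of members of Ē. It suffices to show that any two steps s ⇉ s₁ and s ⇉ s₂ can be joined by one ⇉ step on each side. We proceed by induction on s.

If neither step contracts the root, apply the induction hypothesis to the immediate subterms. If both do, then s₁ = s₂. Otherwise, say s = lσ ∈ Ē and s₁ = rσ. By orthogonality, s₂ = lσ′ with σ(y) ⇉ σ′(y) for every y. Then σ′(y) ≡_E σ(y), so s₂ ∈ Ē. Hence s₂ ⇉ rσ′, and also s₁ ⇉ rσ′. ∎

Taking all redexes for E shows that the whole system is confluent.

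## 4 Evaluation with frozen redexes

### 4.1 The evaluator

The evaluator represents terms by hash-consing and keeps a table, initially empty. It reads a sequence of decisions, each of which is *fire* or *freeze*.

```
eval(f(s1,…,sk))    = build(f(eval(s1),…,eval(sk)))

inst(y, σ)          = σ(y)
inst(f(r1,…,rk), σ) = build(f(inst(r1,σ),…,inst(rk,σ)))

build(s) =
  if s has an entry in the table, return that entry
  if s is a redex lσ of a rule l → r, read a decision
  if a decision was read and it is "fire"
     then w := inst(r, σ)
     else w := s
  record s ↦ w in the table and return w
```

A *run* on (t, u) computes t̂ = eval(t) and then û = eval(u), with the same table. Its *trace* is the sequence of decisions read, and its *weight* is the number of decisions to fire. A *value* is a term returned by one of the three functions.

We write n for the total size of t and u. We write b ≥ 1 for a bound on the size of the right-hand sides of all rules that apply to reducts of t or u.

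**Lemma 3.** *Let F be the set of redexes fired in a run.*

1. *Every subterm of a value has been passed to* `build` *and left unchanged without firing.*
2. *Every argument of* `build` *is a subterm of an F-reduct of t or u. If the run ends, then t →_F^∗ t̂ and u →_F^∗ û.*
3. *A run of weight m makes at most n + bm calls to* `build`.
4. *If t and u are strongly normalizing, every run ends and no redex is fired twice.*

*Proof.* For (1), use induction on the time of return. The immediate subterms of an argument of `build` are values. The term σ(y) returned by `inst` is a subterm of one of them, because l is not a variable.

For (2), the same induction shows that eval(s) and build(s) return F-reducts of s, and that inst(r, σ) returns an F-reduct of rσ. Consequently, if build(s′) is called while the firing of s is pending, then s →_F^+ C[s′] for some context C. Similarly, a call made directly by `eval` is on a subterm of an F-reduct of the input.

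For (3), `eval` makes n calls and each firing makes at most b direct calls.

For (4), an infinite run would contain an infinite chain of pending firings, by König's lemma. This would give an infinite reduction from t or u. A redex s could be fired again only before its table entry is written. That would give s →^+ C[s], and again an infinite reduction. ∎

### 4.2 Eliminating hints

**Theorem 4.** *Let t and u be strongly normalizing terms of an orthogonal system, and let E be a finite set of redexes. Consider the run that fires a redex exactly when it belongs to Ē.*

1. *Its weight is at most |E|.*
2. *Every t′ with t′ ≡_E t reduces to t̂, and every u′ with u′ ≡_E u reduces to û.*
3. *If t ≡_E u, then t̂ = û.*

*Proof.* The run ends by Lemma 3(4), and all its values are Ē-normal by Lemma 3(1). By Lemma 2, each class of ≡_E contains at most one Ē-normal term, and every member of the class reduces to that term. Since t̂ ≡_E t and û ≡_E u, this proves (2) and (3).

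For each fired redex lσ′, choose a witness lσ ∈ E for its membership in Ē. Suppose that two fired redexes lσ′ and lσ″ have the same witness. Then σ′(y) ≡_E σ″(y) for every y. These arguments are subterms of values, so they are Ē-normal, and therefore equal. Thus distinct fired redexes have distinct witnesses. No redex is fired twice, so the weight is at most |E|. ∎

**Corollary 5.** *If strongly normalizing terms t and u have a conversion of cost m, they have a valley of cost m. The common reduct can be chosen with at most n + bm distinct subterms.*

*Proof.* Combine Theorem 4 with parts (1) to (3) of Lemma 3. ∎

In particular, valleys compose additively. If each link t_{j−1} ≈ t_j of a chain has a valley of cost m_j, and the two endpoints are strongly normalizing, then the endpoints have a valley of cost m₁ + ⋯ + m_q.

In one case no choices are needed. A system is *non-erasing* if every variable of each left-hand side occurs in the corresponding right-hand side.

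**Corollary 6.** *In a non-erasing orthogonal system, let t be strongly normalizing with normal form w. The least cost of a conversion between t and w equals the weight of the run that always fires.*

*Proof.* That run gives a conversion, so one inequality is clear. For the other, let t ≡_E w and consider the run of Theorem 4 on (t, w). Suppose that it freezes a redex ρ. Then ρ is Ē-normal and occurs in an Ē-reduct of t, which in turn Ē-reduces to w. No step of this last reduction occurs inside ρ. A step above ρ has ρ within an argument, and keeps it. So ρ occurs in w, a contradiction. Hence this run always fires, and its weight is at most |E|. ∎

For these systems, no ground equational reasoning is cheaper than memoized call by value.

## 5 Convertibility testing and its performance

A *constructor* is a symbol that heads no left-hand side. Two terms *clash* if both are headed by constructors, and either these constructors differ, or they are equal and some pair of corresponding immediate subterms clashes. Reducts of clashing terms clash. By confluence, clashing terms are therefore not convertible.

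A set E *settles* (t, u) if t ≡_E u, or if t ≡_E t′ and u ≡_E u′ for some clashing terms t′ and u′. Both proofs and refutations may thus use arbitrary hints.

The checker proceeds in rounds j = 0, 1, 2, …. In round j, it considers every subset X of {1, …, n + bj} with j elements. It performs the run whose i-th decision is *fire* exactly when i ∈ X. It answers "yes" if t̂ = û, answers "no" if t̂ and û clash, and otherwise moves on.

We assume that the rule matching a given term, if there is one, can be found in polynomial time. We write C(N, m) for the binomial coefficient.

**Theorem 7.** *Every answer of the checker is correct. If t and u are strongly normalizing and some set of m redexes settles (t, u), the checker answers in time*

  C(n + bm, m) · poly(n, b, m).

*Proof.* Correctness follows from Lemma 3(2). By Lemma 3(3), each run of round j takes polynomial time. Equality is a pointer comparison, and clashes are found in polynomial time by memoizing on pairs of subterms.

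The run of Theorem 4 has some weight j ≤ m and reads at most n + bj decisions. It is therefore tried in round j. If t ≡_E u, its results are equal. Otherwise they are reducts of the clashing terms t′ and u′, so they clash. Finally, C(n + bj, j) is nondecreasing in j. ∎

For m ≥ 1 the binomial is at most (e(b + n/m))^m, and hence at most e^{n/b}·(eb)^m. Neither bound depends on the sizes of the hints.

When hints are available, they can be compiled into a trace without any search.

**Proposition 8.** *Given strongly normalizing t and u, and a finite set E of redexes in shared representation, the trace of Theorem 4 can be computed in time polynomial in n, b and the size of E.*

*Proof.* There are at most n + b|E| decisions. Each requires polynomially many tests of the form σ′(y) ≡_E σ(y). These are instances of the word problem for ground equations, which congruence closure solves in polynomial time on shared terms [Downey et al. 1980]. ∎

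So successful traces for t ≈ u and u ≈ v can be merged in polynomial time into one for t ≈ v, when t and v are strongly normalizing. Take for E the union of their fired redexes. The new weight is at most the sum of the old ones, and replaying the new trace does not require u.

## 6 Lambda-terms

### 6.1 Weak reduction as a first-order system

A βδ-step is *weak* if no free variable of its redex is bound by the surrounding context [Çağman and Hindley 1998]. A weak step may occur inside an abstraction. Definitions may mention free variables, which are never captured.

We use fully lazy lambda-lifting [Hughes 1982; Balabonski 2012]. Given an abstraction, let e₁, …, e_p be the maximal subterm occurrences of its body that mention no variable bound within the abstraction but outside themselves. Replacing them by distinct variables y₁, …, y_p gives its *skeleton* S = λz. a. Each skeleton, up to renaming, is a symbol [S] of arity p. Free variables x and defined constants c are symbols of arity 0. The encoding is

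  ⌊x⌋ = x,  ⌊c⌋ = c,  ⌊t u⌋ = @(⌊t⌋, ⌊u⌋),

and the abstraction above is encoded as `[S](⌊e₁⌋, …, ⌊e_p⌋)`.

Substituting for a free variable changes only the e_i, never a skeleton. So the encoding commutes with substitution. The rules are as follows, where z and the y_i are rule variables.

```
c                     →  ⌊t⌋      for each definition c := t
@([S](y1,…,yp), z)    →  ⌊a⌋      for each skeleton S = λz.a
```

A weak step on a redex ρ is a substitution of its contractum for ρ that captures no variable. It is therefore encoded by one rewrite step on ⌊ρ⌋.

### 6.2 Going under the binders of the normal form

To decide full convertibility, we add rules for reading back normal forms, in the manner of Grégoire and Leroy [2002]. Let v₀, v₁, … be fresh free variables. Below, x ranges over all free variables, including these, and S = λz. a.

```
@(x, z)               →  ap(x, z)
@(ap(y,y'), z)        →  ap(ap(y,y'), z)
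nf_i(x)               →  x
nf_i(ap(y,z))         →  ap(nf_i(y), nf_i(z))
nf_i([S](y1,…,yp))    →  lam_i(nf_{i+1}(⌊a⌋[z := v_i]))
```

The combined system is orthogonal: left-hand sides are linear, pairwise non-unifiable, and contain only constructors below the root.

Starting from t and u, only skeletons of abstractions in t, u and the definitions ever appear. So we can take b to be 5 plus the largest size of such an abstraction or of the body of a definition.

**Proposition 9.** *If t and u are strongly βδ-normalizing, then nf₀(⌊t⌋) and nf₀(⌊u⌋) are strongly normalizing. Their normal forms are equal if t ≈ u, and clash otherwise.*

*Proof.* Two invariants hold for every reduct of nf₀(⌊t⌋).

- It consists of a top part built from lam, ap and variables, above subterms nf_i(s). Here i is the number of lam symbols above the subterm, and s contains no nf, no lam, and no v_j with j ≥ i.
- The first argument of every ap is a variable, an ap, or nf_i applied to one of these.

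Decode a reduct by erasing nf, reading @ and ap as applications, filling skeletons with their arguments, and reading lam_i as λv_i. A step of §6.1 decodes to one βδ-step. The five new rules leave the decoding unchanged up to renaming. The three nf rules decrease the total decoded size of the arguments of nf. The other two preserve this quantity and remove an @. Hence there is no infinite reduction.

Consider a subterm nf_i(s). If s contains an @ or a defined constant, an innermost such occurrence is a redex. Otherwise nf_i(s) is itself a redex. So the normal form contains only lam, ap and variables. By the invariants, it is the βδ-normal form of t, with each binder named by its depth. Two distinct terms made of constructors clash. ∎

The checker of §5, applied to nf₀(⌊t⌋) and nf₀(⌊u⌋), thus decides βδ-convertibility of strongly normalizing terms.

### 6.3 Comparison with chains of derivations

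Call a derivation in the system of §2 *outer* if it meets two conditions:

- all its RED steps are weak;
- within the premises of CONST, it applies LAM only to pairs of identical abstractions.

LAM is unrestricted elsewhere, and the variables it introduces count as free in its premise. In particular, normalizing both terms by head reduction gives an outer derivation.

**Theorem 10.** *Suppose that t₀ ≈ t₁, …, t_{q−1} ≈ t_q have outer derivations of total size s, and that t₀ and t_q are strongly normalizing. Given only t₀, t_q and the definitions, the checker answers "yes" in time C(n + 6bs, 6s) · poly(n, b, s).*

*Proof.* By Theorem 7 and additivity of costs, it suffices to turn one outer derivation of t ≈ u, of size s, into a conversion of cost 6s between nf₀(⌊t⌋) and nf₀(⌊u⌋).

For a goal t′ ≈ u′ within a premise of CONST, we convert ⌊t′⌋ into ⌊u′⌋. RED costs one redex. VAR and CONST follow by congruence. LAM relates identical terms, so it costs nothing.

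Any other goal t′ ≈ u′ is reached from the root through some number i of LAM instances. Name their variables v₀, …, v_{i−1}. We convert nf_i(⌊t′⌋) into nf_i(⌊u′⌋).

- RED costs one redex.
- LAM costs one readback step on each side.
- VAR with k premises costs 2k+1 steps on each side. These turn k symbols @ into ap and push nf_i to the arguments.
- CONST follows by congruence from the previous paragraph.

An instance with k premises thus costs at most 4k+2. The premises number fewer than s in total, so the sum is at most 6s. ∎

The two short derivations of Proposition 1 are outer. Our checker therefore solves t ≈ v in time 2^{O(k log k)}, although every derivation of that goal in the system of §2 has tower size.

Theorem 10 gives no bound for derivations that compare different abstractions inside CONST. So the new checker does not replace that of Courant and Leroy. Running the two concurrently retains both guarantees.

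## 7 Hints that do help

### 7.1 Without strong normalization

For terms that merely have a normal form, a hint can anticipate the result of a circular computation. Consider this orthogonal system, where 1 ≤ i ≤ k:

  F₀(p) → ⊤

  F_i(p) → and(F_{i−1}(⟨⊤, p⟩), B_i(p))

  B_i(p) → F_{i−1}(⟨B_i(p), p⟩)

  and(⊤, ⊤) → ⊤

**Proposition 11.** *The terms F_k(⊤) and ⊤ have a conversion of cost 2k+2. Every valley between them has cost at least 2^k.*

*Proof.* We show by induction on i that, for every p, F_i(p) converts to ⊤ at cost 2i+2, counting the redex and(⊤, ⊤). The case i = 0 is clear. For i > 0, the induction hypothesis converts F_{i−1}(⟨B_i(p), p⟩) to ⊤. Adding the redex B_i(p) converts B_i(p) to ⊤. By congruence, F_{i−1}(⟨⊤, p⟩) then converts to ⊤ with no new redex. It remains to add F_i(p).

For the lower bound, suppose that F_k(⊤) →_E^∗ ⊤. All reductions below are E-reductions. Fix a word w ∈ {0,1}^k. Call a term q *i-good* if E contains a redex

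  F₀(⟨y₁, ⟨y₂, … ⟨y_i, q⟩ … ⟩⟩)

in which y_j = ⊤ exactly when w_j = 1. We prove the following claim by induction on i:

> If F_i(p) reduces to ⊤ in ℓ steps, then p reduces to an i-good term in at most ℓ steps.

Such a reduction first takes p to some p′ in h steps, and then contracts the root. For i = 0, p′ is 0-good. For i > 0, both F_{i−1}(⟨⊤, p′⟩) and B_i(p′) reduce to ⊤ in fewer than ℓ − h steps.

If w_i = 1, apply the induction hypothesis to the first of these terms. The resulting (i−1)-good term has the form ⟨⊤, q⟩, and q is i-good.

If w_i = 0, it suffices to prove the claim with B_i in place of F_i. We do so by an inner induction on ℓ. The reduction takes p to p′ in h steps, contracts the root, and reduces F_{i−1}(⟨B_i(p′), p′⟩) to ⊤. By the outer induction hypothesis, ⟨B_i(p′), p′⟩ reduces to an (i−1)-good term ⟨y, q⟩ in fewer than ℓ − h steps. If y ≠ ⊤, then q is i-good. Otherwise B_i(p′) reduces to ⊤ in fewer than ℓ − h steps, and the inner induction hypothesis applies.

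Taking i = k, the set E contains a redex for each word w. Different words give different redexes. ∎

### 7.2 With unrestricted steps under binders

A hint can also prove an equation under an abstraction and then apply that abstraction to several arguments. This amounts to a universally quantified lemma. With g and a free, define

  f₀ := λx. g x,  f_{i+1} := λx. f_i (f_i x).

**Proposition 12.** *The simply typed terms f_k (g a) and g (f_k a) have an unrestricted βδ-conversion involving 7k+5 distinct redexes, each of constant size. Every common βδ-reduct has more than 2^k distinct subterms.*

*Proof.* Let L_i = λx. f_i (g x) and R_i = λx. g (f_i x). Three redexes convert L₀ into R₀. Once L_i ≈ R_i is known, any instance

  f_i (g s) ← L_i s ≈ R_i s → g (f_i s)

needs two more redexes. To convert L_{i+1} into R_{i+1}, unfold f_{i+1} and perform one β-step on each side. Then use the instances s = x and s = f_i x. This adds seven redexes. Finish with the instance s = a of L_k ≈ R_k.

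A *chain over z* is a term h₁ (h₂ (⋯ (h_r z))) in which each *link* h_j is g, some f_i, or λx. s with s a chain over x. Give g weight 1 and f_i weight 2^i. Give λx. s the total weight of the links of s.

Call a chain *aligned* if the weight of every link is a power of two that divides the total weight to its right, and the bodies of its abstractions are aligned.

Reduction preserves weights and alignment. For δ this is immediate. A β-step splices the body of a link of weight 2^i into the chain, and each spliced link has a weight dividing 2^i. So every reduct of f_k z is an aligned chain.

Now consider a link of weight at least 2 in a common reduct. As the term is a reduct of g (f_k a), the weight to the right of this link is even. As it is a reduct of f_k (g a), that weight is odd. So every link has weight 1, and there are 2^k + 1 links. ∎

The size bound of Corollary 5 therefore fails exponentially for unrestricted β-reduction, whatever strategy is used to reach the common reduct.

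## 8 Related work

### 8.1 Convertibility checking

The proof system of §2, the idea of bounding running time by proof size, and the term "frozen" come from Courant and Leroy [2026]. Their bound is O((k+1)^{2s}) for a proof of size s and maximal arity k. Their frozen constants avoid redundant branches of a search. Our frozen redexes are global decisions, and this is what makes arguments coincide.

They also suggest recording unfolding decisions as a trace for later replay. A similar proposal for Rocq appears in [SYSTEMF]. Proposition 8 supplies a composition operation for traces of our form.

### 8.2 The size of Church–Rosser diagrams

Ketema and Simonsen [2013] bound the lengths of valleys in rewrite systems and in the lambda-calculus. For orthogonal systems their bounds are exponential, and the second example of §2 shows why. Corollary 5 changes the measure to one that a memoizing evaluator realizes, and removes the overhead for strongly normalizing terms.

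Beckmann [2002] and Yamagata [2018] bound the growth of approximate evaluations along equational proofs, in order to prove consistency in bounded arithmetic. They track the values of terms, whereas we seek a common reduct that may be far from a value.

### 8.3 Memoization and ground equations

Chew [1980] and Verma [1995] use congruence closure to avoid repeated work during normalization. Avanzini and Dal Lago [2015] study the cost of call by value with sharing and memoization. Apart from freezing, our evaluator is of this standard kind.

The counting argument in Theorem 4 is a relative of ground completion, where a set of equations is inter-reduced without increasing its cardinality [Snyder 1993]. The additional point here is that the equations remain instances of the given rules, in their given direction, and arise from evaluating the inputs. To our knowledge, the resulting comparison with arbitrary conversions has not been made before.

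## 9 Conclusions and further work

Between strongly normalizing terms, ground hints never lower the cost of the best proof, provided that the checker memoizes and may stop at any redex. They can only spare it the search, and what they contribute can be recorded as a string of fire-or-freeze decisions. Hints can save an exponential when they state a lemma under a binder or exploit circularity.

We have neither implemented the checker nor mechanized the proofs. A practical version should make its decisions on demand instead of enumerating them, and should handle the derivations that Theorem 10 leaves out.

One theoretical question also remains. The cheap conversion of Proposition 11 reuses its redexes many times. We do not know whether, in an arbitrary orthogonal system and without termination, every conversion of m *steps* has a valley of cost polynomial in m.

## References

- M. Avanzini and U. Dal Lago. 2015. On sharing, memoization, and polynomial time. *STACS*.
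- T. Balabonski. 2012. A unified approach to fully lazy sharing. *POPL*.
- A. Beckmann. 2002. Proving consistency of equational theories in bounded arithmetic. *J. Symbolic Logic* 67.
- N. Çağman and J. R. Hindley. 1998. Combinatory weak reduction in lambda calculus. *Theoretical Computer Science* 198.
- P. Chew. 1980. An improved algorithm for computing with equations. *FOCS*.
- N. Courant and X. Leroy. 2026. A lazy, concurrent convertibility checker. *Proc. ACM Program. Lang.* 10 (POPL), article 53. arXiv:2510.18418.
- P. J. Downey, R. Sethi and R. E. Tarjan. 1980. Variations on the common subexpression problem. *J. ACM* 27.
- B. Grégoire and X. Leroy. 2002. A compiled implementation of strong reduction. *ICFP*.
- G. Huet. 1980. Confluent reductions: abstract properties and applications to term rewriting systems. *J. ACM* 27.
- R. J. M. Hughes. 1982. Super-combinators: a new implementation method for applicative languages. *LFP*.
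- J. Ketema and J. G. Simonsen. 2013. Least upper bounds on the size of confluence and Church-Rosser diagrams in term rewriting and λ-calculus. *ACM Trans. Comput. Logic* 14.
- B. K. Rosen. 1973. Tree-manipulating systems and Church-Rosser theorems. *J. ACM* 20.
- W. Snyder. 1993. A fast algorithm for generating reduced ground rewriting systems from a set of ground equations. *J. Symbolic Computation* 15.
- SYSTEMF laboratory, EPFL. A certificate-based conversion checking algorithm for Rocq? https://systemf.epfl.ch/blog/rocq-conversion-algorithm/
- R. M. Verma. 1995. A theory of using history for equational systems with applications. *J. ACM* 42.
- Y. Yamagata. 2018. Consistency proof of a fragment of PV with substitution in bounded arithmetic. *J. Symbolic Logic* 83.
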